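# What does optimal full matching estimate, and how precisely? Large-sample theory with survey weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal full matching is a standard tool for estimating treatment effects from observational and survey data. Its subclasses solve one global optimization problem, which has left it outside the limit theory for nearest-neighbor matching. This paper supplies such a theory for independent sampled units with bounded survey weights, strong overlap, and a bounded matching score that has a density. The central result is that the optimal matching is asymptotically local in every dimension, so subclass compositions follow a universal law. For a scalar score, this law is found explicitly. The survey-weighted estimator is asymptotically normal about an explicit limit for scores of dimension one or two under smoothness conditions, and in any dimension under a correct outcome regression. Estimated score coefficients are allowed after the rounding used by Abadie and Imbens. The factor by which full matching inflates the residual variance lies strictly between one and the factor for single nearest-neighbor matching. It is about 1.227 for a scalar score with equally frequent arms. The paper also gives conditions under which the limit is the population effect, and finds the limit of the subclass-clustered variance estimator.

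## 1 Introduction

Optimal full matching divides an entire sample into small subclasses, each containing treated and control units, so as to minimize the total treated–control distance within subclasses [1, 2]. It discards no observations and needs no matching ratio. With survey data, common practice multiplies the resulting matching weights by the survey weights and clusters standard errors by subclass [3].

Zeng et al. [4] recently developed asymptotic theory for survey-weighted nearest-neighbor matching on a double score, formed from the propensity and prognostic scores. Their survey-weighted benchmark was optimal full matching, which they assessed by simulation. With correctly specified models, its nominal 95% intervals had coverage between 81% and 93%. Their comparison raises three questions about full matching: what it estimates when survey weights are present, how efficient it is, and what its clustered standard error measures.

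Existing theory does not answer these questions. Limit laws are available for nearest-neighbor matching with replacement, including estimated propensity scores, double scores, and a growing number of matches [5–9]. Matching without replacement has been studied in [10–12]. General results for matched or reweighted samples impose conditions on the realized weights [13], and randomization-based results take the matched sets as given [14]. To my knowledge, the limiting subclass structure and asymptotic variance of optimal full matching have not been derived in any dimension.

The obstacle is that one observation can alter the optimum along a long chain of reassignments. Subadditive methods give the limiting total length in Euclidean optimization problems [15], but not the local structure of the optimizer. That structure is understood in mean-field models [16, 17]. The closest finite-dimensional result I know is the uniqueness theorem of Krishnan and Ray [18] for maximum-weight matching on a lattice with independent weights. The proof here shares with that work, and with Newman and Stein [19], the idea of perturbing the data along a path where two optimizers disagree. It handles dependent Euclidean lengths by combining an exchange inequality with a square-function bound.

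There are four contributions. First, optimal full matching is shown to be asymptotically local in every dimension. Second, locality yields a central limit theorem for the survey-weighted estimator, with no bias correction needed for a single or double score. Third, the limit of the subclass-clustered variance estimator is found. Fourth, the subclass law is solved exactly for a scalar score.

Section 2 gives notation and assumptions. Section 3 presents the estimator and its asymptotic theory. Section 4 treats the effect on the treated, Section 5 gives the scalar solution, and Section 6 concludes. Proofs are in the Appendix.

## 2 Notation and Assumptions

### 2.1 Setup and estimands

The observations $O_i=(X_i,Z_i,Y_i,W_i)$, $i=1,\dots,n$, consist of covariates, a binary treatment, an outcome, and a survey weight. As in [4], they are independent draws from a selected-sample law $P$, with expectation $E$. Population expectations of observed quantities are $E_\Omega\varphi=E(W\varphi)/EW$. The main estimand is the population average treatment effect $\tau_{\rm PATE}=E_\Omega\{Y(1)-Y(0)\}$.

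**Assumption 1 (Weights, moments, and overlap).** $W$ is bounded above and away from zero, $EY^4<\infty$, and $\varepsilon\le P(Z=1\mid X)\le1-\varepsilon$ for some $\varepsilon>0$.

### 2.2 Survey designs and survey weights

Under *retrospective* sampling, $W=1/\pi_Z(X)$, where $\pi_z(X)$ is the inclusion probability in arm $z$. *Prospective* sampling is the case $\pi_0=\pi_1$. Let $e(X)$ be the population propensity score and $\mu_z(X)=E_\Omega\{Y(z)\mid X\}$. Unconfoundedness and ignorable selection give

$$E(Y\mid X,Z=z)=\mu_z(X).\tag{1}$$

These conditions are used only in Proposition 2. The limit theorems hold for any weight satisfying Assumption 1, including $W=1$.

### 2.3 Matching scores

Units are matched on $D_\theta=D(X;\theta)\in\mathbb R^k$, where $\theta$ lies in a neighborhood of $\theta^*$. Examples are the propensity score ($k=1$), the propensity and control prognostic scores ($k=2$), and standardized covariates. Write $p_{z,\theta}(d)=P(Z=z\mid D_\theta=d)$. The index $\theta$ is dropped at $\theta^*$.

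**Assumption 2 (Continuous scores).** $D_\theta$ is uniformly bounded and continuous in $\theta$. For every integrable $\varphi(O)$, the signed measure $A\mapsto E[\varphi\,\mathbf 1\{D_\theta\in A\}]$ has a Lebesgue density, and this density is continuous in $L^1$ at $\theta^*$.

For a fixed score, this says only that $D$ is bounded and has a density. It also holds for $k$ linear indices of bounded covariates, if $k$ covariates have a joint density given the others and a nonsingular coefficient matrix. This is because affine changes of variable act continuously on $L^1$. Applying the logistic function to an index preserves the assumption.

## 3 Optimal Full Matching for Survey Observational Studies

### 3.1 Constructing the estimator

A full matching partitions the sample into subclasses $s$ with $a_s$ treated and $b_s$ control units, where $\min(a_s,b_s)=1$. The *partners* of a unit are the opposite-arm members of its subclass. An optimal full matching minimizes the sum of Euclidean score distances between partners. It is almost surely unique when $k\ge2$. When $k=1$, any optimizer selected using only the scores and treatments may be used.

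The matching weight of unit $i$ in subclass $s$ is

$$K_i=Z_i\frac{a_s+b_s}{a_s}+(1-Z_i)\frac{a_s+b_s}{b_s}.$$

Let $B=B(X)$ be a bounded regressor vector that includes an intercept, with $EBB^\top$ nonsingular. Let $\hat\gamma_z$ be the least-squares coefficient of $Y$ on $B$ in arm $z$, with weights $K_iW_i$. The estimator is

$$\hat\tau(\theta)=\frac{\sum_iW_iB_i^\top(\hat\gamma_1-\hat\gamma_0)}{\sum_iW_i}.$$

For $B=1$, it is the difference between the two $K_iW_i$-weighted outcome means. Its population counterpart is $\tau(\theta)=(E_\Omega B)^\top\{\gamma_1(\theta)-\gamma_0(\theta)\}$, where

$$G_z(\theta)=E\frac{\mathbf 1\{Z=z\}WBB^\top}{p_{z,\theta}(D_\theta)},\qquad \gamma_z(\theta)=G_z(\theta)^{-1}E\frac{\mathbf 1\{Z=z\}WBY}{p_{z,\theta}(D_\theta)}.$$

Put $\tau^*=\tau(\theta^*)$.

### 3.2 Locality and subclass composition

Sums over $(a,b)$ below run over positive integers with $\min(a,b)=1$.

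**Theorem 1 (Local structure of optimal full matching).** Let $k\ge1$, let Assumptions 1 and 2 hold, and match on $D_{\theta_n}$ for a deterministic sequence $\theta_n\to\theta^*$.

**(i) Locality.** Tile $\mathbb R^k$ by cubes of side $Rn^{-1/k}$ and match optimally within each cube separately. Let $F_{n,R}$ be the fraction of units whose set of partners differs from that in the global optimum. For $k=1$, compare numbers of partners instead. Units in a cube that lacks an arm count as differing. Then
$$\lim_{R\to\infty}\limsup_{n\to\infty}EF_{n,R}=0.$$

**(ii) Subclass composition.** There are numbers $\nu_{ab}(p)>0$, depending only on $(a,b,k,p)$, with $\sum a\nu_{ab}(p)=p$ and $\sum b\nu_{ab}(p)=1-p$, such that

$$\frac1n\sum_sH(D_s,a_s,b_s)\to_pE\sum_{a,b}\nu_{ab}\{p_1(D)\}H(D,a,b).$$

Here $D_s$ is the score of any member of $s$, and $H$ is any function continuous in its first argument and bounded by a polynomial in $(a,b)$.

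Thus $\nu_{ab}(p)$ is the number of subclasses of composition $(a,b)$ per unit, in a region where a fraction $p$ is treated. By symmetry, $\nu_{ab}(p)=\nu_{ba}(1-p)$. Two summaries of this law govern inference:

$$c_k(p)=p\sum_{a,b}\nu_{ab}(p)\frac{(a+b)^2}{a},\qquad m_k(p)=\sum_{a,b}\nu_{ab}(p)(a+b)^2.$$

The first is the mean squared matching weight of a treated unit, relative to the ideal value $1/p^2$. The second is the mean size of the subclass containing a randomly chosen unit.

Single nearest-neighbor matching with replacement gives unit $i$ the weight $1+I_i$, where $I_i$ counts the units whose nearest opposite-arm unit is $i$. Let $c_k^{\rm NN}(p)$ be the analogous limiting factor for these weights [5, 8].

**Proposition 1 (Efficiency).** In every sample with both arms present and distinct positive distances,

$$\sum_{i:Z_i=1}K_i^2\le\sum_{i:Z_i=1}(1+I_i)^2-\sum_s\left(1-\frac1{a_s}\right).$$

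Moreover, $1<c_k(p)<c_k^{\rm NN}(p)$ for every $k\ge1$ and $0<p<1$.

### 3.3 Bias decomposition and asymptotic results

For a function $\varphi(O)$, write $\bar\varphi_z(d)=E(\varphi\mid Z=z,D=d)$. The linearization of $\hat\tau$ has summands $K_ig_i+h_i$, where

$$g=(2Z-1)W(E_\Omega B)^\top G_Z^{-1}B(Y-B^\top\gamma_Z),\qquad h=\frac{W\{B^\top(\gamma_1-\gamma_0)-\tau^*\}}{EW}.$$

Put $A_z=\bar g_0+\bar g_1+\bar h_z$, and let $\mathcal J(i)$ be the set of partners of $i$. Since $K_j=1+\sum_{i\in\mathcal J(j)}1/|\mathcal J(i)|$, the decomposition of Abadie and Imbens [5] takes the form

$$\begin{aligned}\sum_i(K_ig_i+h_i)={}&\sum_iA_{Z_i}(D_i)\\&+\sum_i\big[K_i\{g_i-\bar g_{Z_i}(D_i)\}+h_i-\bar h_{Z_i}(D_i)\big]\\&+\sum_i\frac1{|\mathcal J(i)|}\sum_{j\in\mathcal J(i)}\{\bar g_{1-Z_i}(D_j)-\bar g_{1-Z_i}(D_i)\}.\end{aligned}\tag{2}$$

The three lines are the heterogeneity, residual, and matching discrepancy terms. For a double score, a direct bound on the discrepancy is only $O_p(\sqrt n)$. Locality and reflection symmetry improve it to $o_p(\sqrt n)$.

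**Assumption 3 (Control of the discrepancy).** One of the following holds.

(a) The dimension is $k\le2$, and $\tau(\theta)$ is differentiable at $\theta^*$. For each entry $\varphi$ of $WBB^\top$ and $WBY$, the function $d\mapsto E(\varphi\mid Z=z,D_\theta=d)$ has a version on $\mathbb R^k$ that is Lipschitz uniformly in $\theta$. If $k=2$, then for almost every $d$ its gradient in $d$ exists near $(\theta^*,d)$ and is jointly continuous at that point.

(b) The dimension is arbitrary, and $E(Y\mid X,Z,W)=B^\top\gamma_Z$.

Let $\dot\tau$ be the gradient of $\tau(\theta)$ at $\theta^*$. It is zero in case (b). With $v_z(d)=\operatorname{Var}(g\mid Z=z,D=d)$, define

$$\psi=\frac{g-\bar g_Z(D)}{p_Z(D)}+\bar g_0(D)+\bar g_1(D)+h,\qquad V_{\rm match}=\sum_{z=0}^1E\frac{[c_k\{p_z(D)\}-1]\,v_z(D)}{p_z(D)}.$$

**Theorem 2 (Asymptotic normality).** Let Assumptions 1–3 hold.

**(i) Known scores.** $\sqrt n\{\hat\tau(\theta^*)-\tau^*\}\Rightarrow\mathcal N(0,V_0)$, where $V_0=\operatorname{Var}(\psi)+V_{\rm match}$.

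**(ii) Estimated and rounded scores.** Suppose $\sqrt n(\hat\theta-\theta^*)=n^{-1/2}\sum_i\xi(O_i)+o_p(1)$, where each coordinate of $\xi$ has mean zero, positive variance, and finite fourth moment. Let $\hat\theta_\delta$ round each coordinate to the nearest multiple of $\delta/\sqrt n$. Then, for every bounded Lipschitz function $\chi$,

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Big|E\chi\big(\sqrt n\{\hat\tau(\hat\theta_\delta)-\tau^*\}\big)-E\chi\{\mathcal N(0,V)\}\Big|=0,$$

where $V=\operatorname{Var}(\psi+\dot\tau^\top\xi)+V_{\rm match}$.

The rounding in (ii) is Le Cam's device, as used in [6, 9]. When $W=B=1$, write $\sigma_z^2(d)=\operatorname{Var}(Y\mid Z=z,D=d)$. The known-score variance is then

$$V_0=\operatorname{Var}\{\bar Y_1(D)-\bar Y_0(D)\}+\sum_{z=0}^1E\frac{c_k\{p_z(D)\}\,\sigma_z^2(D)}{p_z(D)}.$$

Replacing $c_k$ by one gives the usual efficient variance for adjustment on $D$.

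Theorem 2 is centered at $\tau^*$. Whether this is the population effect depends on how the weights enter.

**Proposition 2 (Survey weights).** Let Assumption 1 and (1) hold with $W=1/\pi_Z(X)$. Then $\tau^*=\tau_{\rm PATE}$ in each of the following cases.

(i) Both $\mu_0$ and $\mu_1$ are linear in $B$.

(ii) $e(X)$ is a function of $D$, and $E(W\mid D,Z=1)=E(W\mid D,Z=0)$. Under prospective sampling, the first condition implies the second.

(iii) The *sample* propensity score $P(Z=1\mid X)$ is a function of $D$, and $W$ is replaced throughout by the marginal weight $W^\circ=1/\{e\pi_1+(1-e)\pi_0\}$, taken as known.

For $B=1$ and the original weights, the limit is in general

$$\tau^*=\frac{E_\Omega(\lambda_1\mu_1)}{E_\Omega\lambda_1}-\frac{E_\Omega(\lambda_0\mu_0)}{E_\Omega\lambda_0},\qquad\lambda_1=\frac{e(X)}{p_1(D)},\quad\lambda_0=\frac{1-e(X)}{p_0(D)}.$$

A correct population propensity score is therefore not enough under retrospective sampling. For example, if inclusion depends only on treatment and $B=1$, the survey weights cancel from the estimator altogether. Case (iii) is the matching counterpart of weighting identities such as those in [20].

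### 3.4 Variance estimation

Form $\hat g_i$ and $\hat h_i$ by replacing $E_\Omega B$, $EW$, $G_z$, $\gamma_z$, and $\tau^*$ with their sample versions, using $\hat G_z=n^{-1}\sum_{i:Z_i=z}K_iW_iB_iB_i^\top$. The subclass-clustered variance estimator is

$$\hat V_{\rm cl}=\frac1n\sum_s\Big\{\sum_{i\in s}(K_i\hat g_i+\hat h_i)\Big\}^2.$$

**Theorem 3 (Subclass-clustered variance).** Under the conditions of either part of Theorem 2, with $\delta$ fixed in part (ii),

$$\hat V_{\rm cl}\to_pV_0+E\sum_{a,b}\nu_{ab}\{p_1(D)\}\big[\{aA_1(D)+bA_0(D)\}^2-aA_1(D)^2-bA_0(D)^2\big].\tag{3}$$

If $A_0=A_1=A$, the excess over $V_0$ is $E\big([m_k\{p_1(D)\}-1]A(D)^2\big)$, and $m_k>2$. This case applies when $B=1$. It also applies under prospective sampling when $e(X)$ is a function of $D$.

In these cases, clustering is conservative for known scores. It is exact only when $A(D)=0$, because it counts the heterogeneity variance more than twice. With estimated scores, it also omits the contribution of $\dot\tau^\top\xi$.

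A delta-method standard error that treats the covariate mean as fixed leaves out $\hat h_i$. Under Assumption 3(b), the proof of Theorem 3 gives it the limiting variance $V_0-\operatorname{Var}(h)$. This is too small whenever the conditional effect varies. It is one possible source of the undercoverage reported in [4].

The classical random-group method gives asymptotically exact intervals. Split the sample at random into a fixed number of equal groups, at least two, and repeat the whole analysis in each. The group estimates are independent and satisfy Theorem 2. If the limiting variance is positive, their one-sample $t$ interval has nominal coverage for $\tau^*$, in the iterated limit when scores are rounded.

## 4 Extension to the Population Average Treatment Effect on the Treated

Fit $\hat\gamma_0$ among controls with weights $(K_i-1)W_i$, and set

$$\hat\tau_{\rm PATT}=\frac{\sum_iZ_iW_i(Y_i-B_i^\top\hat\gamma_0)}{\sum_iZ_iW_i}.$$

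Define $G_0$ and $\gamma_0$ with $p_1/p_0$ in place of $1/p_0$, and let $\tau(\theta)=E_\Omega\{Y-B^\top\gamma_0(\theta)\mid Z=1\}$. Theorem 2 and formula (3) hold with

$$g=-(1-Z)W\,E_\Omega(B\mid Z=1)^\top G_0^{-1}B(Y-B^\top\gamma_0),\qquad h=\frac{ZW(Y-B^\top\gamma_0-\tau^*)}{E(ZW)}-g.$$

Here $A_0=0$, so the excess in (3) is $E\sum\nu_{ab}\{p_1(D)\}a(a-1)A_1(D)^2\ge0$. It comes entirely from subclasses with several treated units. Such subclasses do not occur in the designs for which Abadie and Spiess [10] justify clustering by matched set.

## 5 Exact Solution for a Scalar Score

Let $q=1-p$. Starting from $x_0=1/(1+p)$, $x_0'=1/(1+q)$, and $t_0=t_0'=1$, define

$$x_{l+1}=\frac1{2-pqx_l'},\quad x_{l+1}'=\frac1{2-pqx_l},\quad t_{l+1}=p\,t_l'x_l',\quad t_{l+1}'=q\,t_lx_l.$$

**Theorem 4 (Subclass law on the line).** The formulas

$$P(T\ge j)=\sum_{l\ge0}(-1)^lt_l(qx_l)^j,\qquad P(T\le-j)=\sum_{l\ge0}(-1)^lt_l'(px_l')^j,\qquad j\ge1,$$

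define an integer-valued random variable $T$. Let $T_1,T_2$ be independent copies. For $k=1$ and $m\ge2$,

$$\nu_{1m}(p)=p\,P(T_1+T_2=m),\qquad\nu_{m1}(p)=q\,P(T_1+T_2=-m).$$

The identity $\sum a\nu_{ab}(p)=p$ determines $\nu_{11}(p)$. Also, $c_1(p)\to3/2$ as $p\downarrow0$.

At $p=1/2$, $T$ is symmetric and

$$P(T\ge j)=\frac1{3^j}-\frac{3^{j-1}}{11^j}+\frac{11^{j-1}}{41^j}-\frac{41^{j-1}}{153^j}+\cdots,$$

where $1,3,11,41,\dots$ satisfies $y_{l+1}=4y_l-y_{l-1}$. Summing the series shows that about 37% of units are in pairs, $m_1(1/2)\approx3.30$, and $c_1(1/2)\approx1.227$. Table 1 compares this with the factor $1+(1-p^2)/(2M)$ for $M$ nearest neighbors [5].

**Table 1.** Residual variance factors for a scalar score. The efficient value is one.

| Method | $p=1/2$ | $p\downarrow0$ |
|---|---|---|
| One nearest neighbor | 1.375 | 1.50 |
| Optimal full matching | 1.227 | 1.50 |
| Two nearest neighbors | 1.188 | 1.25 |
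| Five nearest neighbors | 1.075 | 1.10 |

## 6 Discussion

Although optimal full matching is defined globally, it behaves locally in large samples. On the same score, its variance factor is always below that of a single nearest neighbor, but always above the efficient value. In both settings of Table 1, two nearest neighbors already do better.

For practice, Proposition 2 shows that multiplying matching weights by survey weights is justified under prospective sampling with a correct propensity score. Under retrospective sampling it can fail unless the outcome regression is correct. Theorem 3 shows that subclass-clustered standard errors are generally not exact, even with known scores.

The results have several limits. They assume independent units, so multistage cluster sampling is not covered. They also exclude tied scores, weak overlap, calipers, and limits on subclass size. Theorem 2(ii) is proved only for rounded coefficients. For $k\ge2$, I have no closed form for $\nu_{ab}$ and no rate in Theorem 1. Finite-sample accuracy has not been studied here.

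## Appendix: Technical Details

The event that an arm is empty has exponentially small probability, and all matching statistics are set to zero on it. The constant $C$ may change from line to line.

### A.1 Shortest covers

A *cover* is a set of treated–control edges that touches every unit. Write $|uv|$ for the length of an edge, and $\rho_u$ for the distance from $u$ to its nearest opposite-arm unit.

**Lemma A1.**

(i) Suppose the positions are distinct. Each edge $uv$ of a shortest cover has $|uv|\le\rho_u+\rho_v$. If $\deg u\ge2$, then $\deg v=1$ and $|uv|=\rho_v$. Hence the shortest covers are exactly the optimal full matchings.

(ii) For $k\ge2$, a nonempty sum $\sum\pm|uv|$ over distinct edges vanishes only on a Lebesgue-null set of configurations. Hence the shortest cover is almost surely unique.

(iii) Under Assumptions 1 and 2, $EI_u^m\le C_m$ for every $m$, and $P(t<\rho_u<\infty)\le C/(nt^k)$, uniformly in $n$ and $\theta$.

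*Proof.* (i) Delete $uv$, and reconnect each uncovered endpoint to its nearest opposite-arm unit. This cannot shorten the cover. It follows that the components of a shortest cover are stars, which form a full matching. Conversely, every full matching is a cover.

(ii) Fix distinct positions for all units except one endpoint, located at $x$. The sum is a constant plus $\sum_j\pm|x-y_j|$ with distinct $y_j$. This function is real analytic on the connected set $\mathbb R^k\setminus\{y_j\}$. It is nonconstant, because it is not differentiable at $y_1$. Its level sets are therefore null.

(iii) Following Stone [21], cover space by finitely many cones with apex $u$ and angular diameter below $60^\circ$. Order the units in each cone by distance from $u$. A unit counted by $I_u$ must precede every unit in that cone from the arm of $u$. Given the positions, the arms are independent, and each has probability at least $\varepsilon$. The count in each cone therefore has a geometric tail.

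Next, let $\mu$ be the law of the score and $\mathbb B(x,t)$ a ball. Then

$$P(t<\rho_u<\infty)\le\int\{1-\varepsilon\mu(\mathbb B(x,t))\}^{n-1}\mu(dx)\le\frac Cn\int\frac{\mu(dx)}{\mu(\mathbb B(x,t))}.$$

Only $t$ below the diameter of the support matters. Covering the support by $O(t^{-k})$ balls of radius $t/2$ bounds the last integral by $Ct^{-k}$. ∎

A star with center $u$ has at most $2+I_u$ members. Each edge can be charged to its endpoints of degree one. Lemma A1 therefore gives

$$E\sum_s(a_s+b_s)^m\le C_mn,\qquad\sum_{\text{edges }uv}|uv|^r\le2^r\sum_u\rho_u^r\quad(r\ge1).\tag{A1}$$

It also shows that, for fixed $t>0$, only $O_p(1)$ subclasses have diameter above $t$.

### A.2 Insensitivity to distant observations

In the *uniform model*, $\Pi$ consists of $n$ independent uniform points in a cube of volume $n$, each treated independently with probability $p$. Let $\omega$ be a fixed finite set of distinct treated and control points outside the cube. Let $\mathcal M$ and $\mathcal M'$ be shortest covers of $\Pi\cup\omega$ and of $\Pi$. For $k\ge2$, consider only those $\omega$ for which $\mathcal M$ is almost surely unique. By Lemma A1(ii), almost every $\omega$ qualifies.

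Call a unit of $\Pi$ *changed* if its set of partners differs between $\mathcal M$ and $\mathcal M'$. For $k=1$, compare degrees instead. If $\Pi$ lacks an arm, all its units count as changed. Let $\eta_n(p)$ be the supremum over $\omega$ of the expected fraction of changed units.

**Lemma A2.** $\eta_n(p)\to0$ for every $k\ge1$ and $0<p<1$.

*Proof for $k\ge2$.* The case $k=1$ is proved in A.3. Throughout, $\rho_u$ and $I_u$ are computed within $\Pi$. All their moments are bounded, by the cone argument and the bound $P(t<\rho_u<\infty)\le e^{-ct^k}$. Every bound below is uniform in $\omega$.

*Step 1: good cells.* Fix $r\ge\sqrt k$ and an integer $m$, and tile space by unit cells. Given a unit $u$, call the cell with center $y$ *good* if $\mathbb B(y,2r)$ lies in the cube and the other units satisfy two conditions:

- every ball of radius $r/4$ inside $\mathbb B(y,2r)$ contains units of both arms;
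- $\mathbb B(y,2r)$ contains at most $m$ of them, at mutual distances at least $1/m$.

Let $\beta(r,m)$ be the upper limit, as $n\to\infty$, of the probability that $u$ lies in a cell that is not good. Near any interior cell, the other units converge to a Poisson process. So $\beta$ can be made arbitrarily small by choosing $r$ large and then $m$ large.

If $u$ lies in a good cell, its edges in both covers have length at most $r$. To see this, suppose $|uv|>r$. Take the ball of radius $r/4$ centered on the segment $uv$ at distance $3r/4$ from $u$. It contains a unit $u'$ from the arm of $u$, and $|u'v|\le|uv|-r/2$. Also $\rho_u\le r/4$. Replacing $uv$ by $u'v$ and the shortest edge at $u$ would shorten the cover.

Let $\partial$ be the set of units of $\Pi$ joined to $\omega$ in $\mathcal M$. No such unit lies in a good cell, so $E|\partial|=o(n)$.

*Step 2: disagreement paths.* Let $\mathcal G$ consist of the edges of $\mathcal M\triangle\mathcal M'$ with both ends in $\Pi$. Direct the edges of $\mathcal M$ from treated to control, and those of $\mathcal M'$ from control to treated. Directed paths then alternate between the two covers. By Lemma A1(i), $\deg_{\mathcal G}u\le2(1+I_u)$.

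For a directed path or cycle $\mathcal P$, let $\Lambda(\mathcal P)$ be the length of its $\mathcal M$-edges minus that of its $\mathcal M'$-edges. Replacing $\mathcal M$ by $\mathcal M\triangle\mathcal P$ changes the length by $-\Lambda(\mathcal P)$. Replacing $\mathcal M'$ by $\mathcal M'\triangle\mathcal P$ changes it by $\Lambda(\mathcal P)$. Only the endpoints $u,v$ of a path can become uncovered, and they can be reconnected at cost $\rho_u+\rho_v$. Optimality of both covers gives

$$|\Lambda(\mathcal P)|\le\rho_u+\rho_v.\tag{A2}$$

If neither replacement uncovers a unit, then $\Lambda(\mathcal P)=0$, which has probability zero by Lemma A1(ii). In particular, $\mathcal G$ almost surely has no directed cycle.

Decompose $\mathcal G$ by repeatedly removing a path from a source to a sink, using a rule that depends only on the labelled graph. The paths are simple. Each starts where out-degree exceeds in-degree in $\mathcal G$, and ends where the reverse holds.

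Consider an endpoint outside $\partial$. The path's edge there belongs to the cover in which that endpoint has the larger degree, and this degree is at least two. So neither replacement uncovers the endpoint. Almost surely, then, every path has an endpoint in $\partial$. By Cauchy–Schwarz,

$$E(\text{number of paths})\le E\sum_{u\in\partial}2(1+I_u)=o(n).\tag{A3}$$

*Step 3: a scale with little oscillation.* For a path $u_0,\dots,u_\ell$, let $\Lambda_j$ be the signed length from $u_0$ to $u_j$. Choose $j_0$ to minimize $\rho_{u_j}$. Put $\zeta_j=\Lambda_j-\Lambda_{j_0}$ for $0\le j\le\ell$, and $\zeta_j=0$ otherwise. By (A2), $|\zeta_j|\le2\rho_{u_j}$. Hence

$$E\sum_{\text{paths}}\sum_j\zeta_j^2\le8E\sum_u(1+I_u)\rho_u^2\le Cn.$$

Define

$$S_L(j)=\frac1L\sum_{i=1}^L(\zeta_{j+i}-\zeta_{j-i}).$$

For $|t|\le\pi$, the Fourier multiplier of this operation has modulus

$$\frac2L\Big|\sum_{i=1}^L\sin(it)\Big|\le2\pi\min\{L|t|,(L|t|)^{-1}\}.$$

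The squares of these bounds have a bounded sum over $L=1,2,4,\dots$. Plancherel's identity gives $\sum_L\sum_jS_L(j)^2\le C\sum_j\zeta_j^2$, with $L$ running over the same values. So for each integer $J$ there is a nonrandom $L\le2^J$, depending on $n$ and $\omega$, such that

$$E\sum_{\text{paths}}\sum_jS_L(j)^2\le Cn/J.\tag{A4}$$

*Step 4: small oscillation is unlikely.* Call position $j$ *interior* if $L\le j\le\ell-L$. If $u=u_j$ is interior and located at $x$, then

$$S_L(j)=\pm(|x-y_1|-|x-y_2|)+t.\tag{A5}$$

Here $y_1\ne y_2$ are the locations of its two neighbors on the path. Because the path is simple, $t$ depends only on the labelled path and the locations of the other units.

Fix all arms and all locations except $x$, and let $x$ range over a good cell. Apart from a null set of $x$, the labelled cover $\mathcal M$ is determined by the set of partners of $u$. Indeed, given that set, the remaining edges solve a minimization problem that does not involve $x$, and the optimum is unique. The same is true of $\mathcal M'$.

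By Step 1, at most $4^m$ pairs $(\mathcal M,\mathcal M')$ therefore occur as $x$ ranges over the cell. Each pair fixes the path decomposition, in which $u$ lies on at most $m$ paths.

Let $\kappa(\epsilon)$ be the supremum of the volume of

$$\big\{x\text{ in the cell}:\big||x-y_1|-|x-y_2|-t\big|\le\epsilon\big\},$$

taken over $t\in\mathbb R$ and $y_1,y_2\in\mathbb B(y,2r)$ with $|y_1-y_2|\ge1/m$. The level sets are null, as in Lemma A1(ii), and the relevant parameters range over a compact set. So $\kappa(\epsilon)\to0$ as $\epsilon\downarrow0$.

There are at most $n$ good cells, and $x$ has density $1/n$. By (A5), the probability that $u$ lies in a good cell and has an interior position with $|S_L(j)|\le\epsilon$ is at most $m4^m\kappa(\epsilon)$.

*Step 5: conclusion.* A changed unit in a good cell lies on a path. By (A3), the expected number of noninterior positions is $o(n)$ for fixed $J$. By (A4), the expected number of positions with $|S_L(j)|>\epsilon$ is at most $Cn/(J\epsilon^2)$. Therefore

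$$\limsup_n\eta_n(p)\le\beta(r,m)+m4^m\kappa(\epsilon)+\frac C{J\epsilon^2}.$$

Let $J\to\infty$, then $\epsilon\downarrow0$, and finally make $\beta$ small. ∎

### A.3 The scalar case and proof of Theorem 4

*Flow representation.* Order the units along the line, and let $\ell_i$ be the gap after unit $i$. For a cover, put $f_i=\sum_{j\le i}(2Z_j-1)\deg j$. Then

$$f_0=f_n=0,\qquad(2Z_i-1)(f_i-f_{i-1})\ge1,\tag{A6}$$

and the length of the cover is at least $\sum_i\ell_i|f_i|$. Conversely, take an integer sequence satisfying (A6). Make $|f_i-f_{i-1}|$ copies of unit $i$, and pair treated and control copies in increasing order. This gives a cover of length at most $\sum_i\ell_i|f_i|$. Hence the flow of any shortest cover minimizes this sum subject to (A6).

Let $F(f)$ be the least cost of the gaps to the left of unit $i$, given $f_{i-1}=f$. Write $\sigma_j=F(j)-F(j-1)$ for its slopes. Before the first unit, $\sigma_j=+\infty$ for $j\ge1$ and $\sigma_j=-\infty$ for $j\le0$. Moving right updates the slopes as follows:

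- passing a treated unit replaces $\sigma_j$ by $\min(\sigma_{j-1},0)$;
- passing a control replaces $\sigma_j$ by $\max(\sigma_{j+1},0)$;
- crossing a gap $\ell$ adds $\ell$ to $\sigma_j$ for $j\ge1$, and subtracts $\ell$ for $j\le0$.

These rules correspond to $F(f)\mapsto\min_{f'\le f-1}F(f')$, $F(f)\mapsto\min_{f'\ge f+1}F(f')$, and $F(f)\mapsto F(f)+\ell|f|$. All three preserve convexity.

The last gap is continuously distributed, so almost surely no slope is zero. Thus $F$ has a unique minimizer, which we denote by $-T_1$. In the same way, the cost to the right has a unique minimizer $f_i=T_2$.

If the pair $(-T_1,T_2)$ satisfies the constraint at $i$, it is optimal. Otherwise the constraint binds, since any pair with slack can be improved by moving one coordinate toward its minimizer. Hence

$$\deg i=\max\{1,(2Z_i-1)(T_1+T_2)\}.\tag{A7}$$

*A terminating recursion.* Put $U_j=(\sigma_{1-j})_+$ and $U_j'=(-\sigma_j)_+$. For $j\ge1$, $T_1\ge j$ exactly when $U_j>0$, and $T_1\le-j$ exactly when $U_j'>0$. Let $\Gamma_j$ be the sum of the last $j$ gaps. A superscript $(j)$ denotes evaluation just before the $j$th preceding unit. Iterating the slope rules gives

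$$\begin{aligned}U_j&=\mathbf 1\{\text{the last }j\text{ units are controls}\}\,(U_0^{(j)}-\Gamma_j)_+,\qquad j\ge1,\\U_0&=\Gamma_m+\big(\ell-U_m'^{\,(m+1)}\big)_+.\end{aligned}\tag{A8}$$

In the second line, $m$ is the number of controls since the last treated unit, and $\ell$ is the gap just after that unit. The same identities hold with the arms and primes interchanged.

Now let the gaps be independent unit exponentials and the arms independent. An evaluation of $U_0$ calls at most one evaluation of $U_0'$, on earlier data, and conversely. The chain stops if the last three units alternate between arms, starting with a control for $U_0$ or a treated unit for $U_0'$. At each call this has probability at least $pq\min(p,q)$.

So $T_1$ and $T_2$ are almost surely determined by finitely many nearby units, whatever lies beyond them. Around a typical unit, the uniform model converges in total variation on bounded windows to this Poisson model. With (A7), this proves Lemma A2 for $k=1$. It also identifies the limiting degree law, in which $T_1$ and $T_2$ are independent and identically distributed.

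*Solving the recursion.* From here, let $\Gamma_j$ be an independent Gamma$(j,1)$ variable. Put $\alpha_j=P(U_0>\Gamma_j)$ and $\alpha_j'=P(U_0'>\Gamma_j)$. By (A8),

$$P(T\ge j)=q^j\alpha_j,\qquad P(T\le-j)=p^j\alpha_j',\qquad P(U_m'>\ell)=p^m\alpha_{m+1}'.$$

By lack of memory, $(\ell-U_m')_+$ is a unit exponential given that it is positive. The run length $m$ has probability $pq^m$. Hence $U_0$ is a sum of $J$ independent unit exponentials, where $J$ is independent of them and

$$P(J>i)=q^{i+1}+pq^i(1-p^i\alpha_{i+1}')=q^i-p(pq)^i\alpha_{i+1}'.$$

Let $Q_j$ count the arrivals of one unit-rate Poisson process before the $j$th arrival of an independent one. Then $Ex^{Q_j}=(2-x)^{-j}$ and $\alpha_j=P(J>Q_j)$. It follows that

$$\alpha_j=(1+p)^{-j}-pE\{(pq)^{Q_j}\alpha_{Q_j+1}'\},\qquad\alpha_j'=(1+q)^{-j}-qE\{(pq)^{Q_j}\alpha_{Q_j+1}\}.\tag{A9}$$

On bounded sequences, the linear part of (A9) has norm at most $1/(2-pq)\le4/7$. In the first equation, it maps the sequence $x^j$ to $-px(2-pqx)^{-j}$, and the second equation is symmetric. Its Neumann series is therefore the series in Theorem 4. A subclass of composition $(1,m)$ or $(m,1)$ with $m\ge2$ has exactly one unit of degree $m$, so (A7) gives the stated $\nu_{ab}$.

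Finally, let $p\downarrow0$. By (A9), $P(T\ge j)=\{q/(1+p)\}^j+O\{p(4/7)^j\}$, and $P(T\le-j)\le p^j$. So $pT$ converges, with all moments, to an exponential variable of mean $1/2$. Treated units of degree one have $K\le2$ and contribute $O(p^2)$ to $c_1(p)$. Hence $c_1(p)$ tends to the second moment of a sum of two such exponentials, which is $3/2$. ∎

### A.4 Proofs of Theorem 1 and Proposition 1

*Locality.* Let $f_{n,z}$ be the subdensity of $D_{\theta_n}$ in arm $z$, let $f_z$ be its $L^1$ limit, and put $f=f_0+f_1$. Fix $R$, and let $\mathcal C_n(x)$ be the cube containing $x$. For any statistic $S$ of a cube,

$$\frac1n\sum_{\mathcal C}S(\mathcal C)=R^{-k}\int S\{\mathcal C_n(x)\}\,dx.\tag{A10}$$

By Lebesgue differentiation and $L^1$ convergence, every subsequence has a further subsequence along which, for almost every $x$, the average of $|f_{n,z}-f_z(x)|$ over $\mathcal C_n(x)$ tends to zero. At such $x$, the count $N_n(x)$ in the cube tends to a Poisson variable with mean $R^kf(x)$.

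Condition on the data outside the cube. The units inside are then independent. If $f(x)>0$, their rescaled common law tends in total variation to the uniform law with treatment probability $p_1(x)$.

The function $R^{-k}EN_n(x)$ converges to $f$ in $L^1$. So generalized dominated convergence applies to the expectation of (A10) whenever $|S|\le CN_n$. Put $\bar\eta(\lambda,p)=E\{N\eta_N(p)\}/\lambda$ for $N\sim\text{Poisson}(\lambda)$. Shortest covers are invariant under scaling, and hence

$$\limsup_nEF_{n,R}\le\int f(x)\,\bar\eta\{R^kf(x),p_1(x)\}\,dx.\tag{A11}$$

By Lemma A2, the right side tends to zero as $R\to\infty$. This proves (i).

*Degree frequencies.* Fix $z$, $m$, and a continuous $\varphi$ with $|\varphi|\le1$. Let $d_n(p)$ be the expected fraction of units with arm $z$ and degree $m$ in the uniform model. Put $\bar d(\lambda,p)=E\{Nd_N(p)\}/\lambda$.

Compute $n^{-1}\sum_i\varphi(D_i)\mathbf 1\{Z_i=z,\deg i=m\}$ from the separate matchings in each cube. By (A10), its mean tends to $\int\varphi f\,\bar d(R^kf,p_1)$. If cubes with more than $m_0$ units are discarded, its variance is $O(m_0^2/n)$ by the Efron–Stein inequality. The discarded part has arbitrarily small limiting mean as $m_0\to\infty$. So the statistic converges in $L^1$ to the same integral.

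Using the global optimum instead changes the statistic by at most $F_{n,R}$. For the uniform density and $\varphi=1$, this gives

$$\limsup_n|d_n(p)-\bar d(R^k,p)|\le\bar\eta(R^k,p).$$

Thus $d_n(p)$ is a Cauchy sequence, with a limit $d(p)$. Letting $R\to\infty$ in the general case yields

$$\frac1n\sum_i\varphi(D_i)\mathbf 1\{Z_i=z,\deg i=m\}\to_pE[\varphi(D)\,d\{p_1(D)\}].$$

For $m\ge2$, these limits define $\nu_{1m}$ and $\nu_{m1}$. Subclass diameters vanish, so the treated units in pairs can be counted by subtracting those in larger subclasses. This defines $\nu_{11}$. By (A1) and Fatou's lemma, large subclasses are uniformly negligible both in the sample sums and in the limit. Part (ii) and its two identities follow, apart from positivity.

*Positivity.* In the uniform model, fix a center away from the boundary. With probability bounded away from zero, the following all hold:

- the unit ball about the center contains exactly $a$ treated and $b$ control units;
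- no other unit lies within distance 10 of the center;
- every point at distance 11 from the center is within distance 1 of units of both arms.

An edge from an inner unit $u$ to a unit $v$ at distance $t\ge10$ from the center would have $|uv|\ge t-1>3+|t-11|\ge\rho_u+\rho_v$. Lemma A1(i) rules this out, so the inner units form a subclass. There are order $n$ disjoint places for this event. Hence $\nu_{ab}(p)>0$. ∎

*A consequence of symmetry.* For $k\ge2$, let $\Delta_i$ be the mean of $D_j-D_i$ over $j\in\mathcal J(i)$. For bounded continuous $\varphi$ and bounded odd measurable $\chi$,

$$\frac1n\sum_i\varphi(Z_i,D_i)\,\chi(n^{1/k}\Delta_i)\to_p0.\tag{A12}$$

This follows from the same argument as the degree frequencies. The limiting mean in each cube is zero, because reflection through the center of the cube preserves the uniform law and reverses every $\Delta_i$.

*Proof of Proposition 1.* For a treated unit, put $L_i=K_i-1=b_s/a_s$. Summed over treated units, both $L_i$ and $I_i$ give the number of controls. Hence, over treated units,

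$$\sum K_i^2-\sum(1+I_i)^2=\sum L_i(L_i-1)-\sum I_i(I_i-1).$$

If $a_s=1$, Lemma A1(i) gives $L_i(L_i-1)\le I_i(I_i-1)$. If $a_s\ge2$, the subclass contributes $-(1-1/a_s)$ to $\sum L_i(L_i-1)$. This proves the finite-sample inequality.

Passing to the limit in the uniform model gives $c_k(p)\le c_k^{\rm NN}(p)-p\sum\nu_{ab}(1-1/a)<c_k^{\rm NN}(p)$. By Cauchy–Schwarz,

$$1=\Big\{\sum\nu_{ab}(a+b)\Big\}^2\le\Big(\sum a\nu_{ab}\Big)\sum\nu_{ab}\frac{(a+b)^2}a=c_k(p).$$

The inequality is strict because all $\nu_{ab}$ are positive. ∎

### A.5 Proofs of Theorems 2 and 3 and Proposition 2

Fix a deterministic sequence $\theta_n\to\theta^*$. A subscript $n$ denotes conditional moments given $(Z,D_{\theta_n})$.

*Conditional moments.* Let $\varphi\in L^r$ with $r>1$. Choose bounded continuous functions $\tilde\varphi_z$ close to $\bar\varphi_z$ in $L^r$. By Assumption 2, applied to $\varphi\mathbf 1\{Z=z\}$ and to $\mathbf 1\{Z=z\}$,

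$$E|\bar\varphi_{n,Z}(D_{\theta_n})-\tilde\varphi_Z(D_{\theta_n})|\to E|\bar\varphi_Z(D)-\tilde\varphi_Z(D)|.$$

By interpolation, the approximation error is eventually small in $L^{r'}$ for each $r'<r$. Overlap transfers this bound to the opposite arm. Since $D_{\theta_n}\to D$, the conditional means also converge in $L^{r'}$.

By (A1) and Hölder's inequality, these errors remain small when multiplied by any power of the subclass size. In the averages below, conditional moments may therefore be replaced by continuous functions evaluated at $D_s$, and Theorem 1(ii) applies.

**Lemma A3.** Let $g$ and $h$ be any functions of $O$ with finite fourth moments, and define $A_z$, $\psi$, and $V_{\rm match}$ from them as in Section 3.3. Under Assumptions 1 and 2, $n^{-1}\sum_iK_ig_i\to_pE\{g/p_Z(D)\}$.

Suppose also that $\bar g_{n,z}=0$, or that $k\le2$ and the conditional mean of $g$ has the smoothness in Assumption 3(a). Then

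$$\frac1{\sqrt n}\sum_i\Big[K_ig_i+h_i-E\Big\{\frac g{p_{Z,\theta_n}(D_{\theta_n})}+h\Big\}\Big]\Rightarrow\mathcal N\{0,\operatorname{Var}(\psi)+V_{\rm match}\}.$$

*Proof.* Apply (2) at $\theta_n$, and condition on all scores and treatments. The residual summands are then independent and centered. By Theorem 1(ii), their average conditional variance tends in probability to

$$V_{\rm res}=E\Big[\frac{c_k\{p_Z(D)\}\,v_Z(D)}{p_Z(D)^2}+\frac{2\operatorname{Cov}(g,h\mid Z,D)}{p_Z(D)}+\operatorname{Var}(h\mid Z,D)\Big].$$

By (A1), their third absolute moments sum to $O_p(n)$, so the conditional Lyapunov theorem applies. Theorem 1(ii) also gives $n^{-1}\sum_iK_i\bar g_{n,Z_i}(D_i)\to_pE(\bar g_0+\bar g_1)$. Taking $h=0$ proves the first claim.

The heterogeneity summands are independent and identically distributed. Their mean is the centering in the lemma, and they converge in $L^2$ to $A_Z(D)$. They are functions of the conditioning variables. Conditional characteristic functions therefore show that the first two lines of (2) have independent normal limits. The total variance is $\operatorname{Var}\{A_Z(D)\}+V_{\rm res}=\operatorname{Var}(\psi)+V_{\rm match}$.

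It remains to bound the discrepancy, which vanishes if $\bar g_{n,z}=0$. For $k=1$, Lemma A1(iii) gives $E\rho_u=O(n^{-1}\log n)$. By (A1), the discrepancy is $O_p(\log n)$.

For $k=2$, let $l_i$ be the mean length of the edges at $i$. Lemma A1(iii) and (A1) give $E(\sqrt n\,l_i)^{3/2}\le C$. The $i$th discrepancy summand, multiplied by $\sqrt n$, is at most $C\sqrt n\,l_i$ in absolute value and so is uniformly integrable. By continuity of the gradient, it differs by $o_p(1)$ from

$$\nabla\bar g_{1-Z_i}\{D(X_i;\theta^*)\}^\top\sqrt n\,\Delta_i.$$

Approximate this gradient in $L^3$ by a bounded continuous function of the current score, and truncate $\sqrt n\,\Delta_i$ radially. The resulting error is arbitrarily small in $L^1$. By (A12), the average of the remaining terms tends to zero. The discrepancy is thus $o_p(\sqrt n)$. ∎

*Proof of Theorem 2.* The normal equations give

$$\hat\gamma_z-\gamma_z(\theta_n)=\hat G_z^{-1}\frac1n\sum_{i:Z_i=z}K_iW_iB_i\{Y_i-B_i^\top\gamma_z(\theta_n)\}.$$

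Convergence of conditional moments gives $\gamma_z(\theta_n)\to\gamma_z$, and Lemma A3 gives $\hat G_z\to_pG_z$.

The population counterpart of the displayed average is zero. Replace $\gamma_z(\theta_n)$ by $\gamma_z$ in the average, and subtract the new population counterpart. The change is $\{\hat G_z-G_z(\theta_n)\}\{\gamma_z(\theta_n)-\gamma_z\}$. Under Assumption 3(a), Lemma A3 makes this $o_p(n^{-1/2})$. Under Assumption 3(b), it is zero and the summands are conditionally centered.

Linearizing the survey-weighted mean of $B$ contributes $h$. So $\sqrt n\{\hat\tau(\theta_n)-\tau(\theta_n)\}$ equals the sum in Lemma A3 up to $o_p(1)$. Taking $\theta_n=\theta^*$ proves (i).

For (ii), apply Lemma A3 with linear combinations of the coordinates of $\xi$ added to $h$. For deterministic $t_n\to t$,

$$\Big(\sqrt n\{\hat\tau(\theta^*+t_n/\sqrt n)-\tau^*\},\ \sqrt n(\hat\theta-\theta^*)\Big)\Rightarrow(\mathsf G+\dot\tau^\top t,\ \mathsf H).$$

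The pair $(\mathsf G,\mathsf H)$ is centered Gaussian, its law does not depend on $t$, and $\operatorname{Var}(\mathsf G+\dot\tau^\top\mathsf H)=V$.

Fix $\delta$, and pass to a subsequence along which the offset of the rescaled rounding grid converges. Cell boundaries have probability zero under $\mathsf H$, and finitely many cells carry all but an arbitrarily small probability. Summing the joint limit over cells gives the limit $\mathsf G+\dot\tau^\top[\mathsf H]_\delta$, where $[\mathsf H]_\delta$ is the nearest grid point. Since $|[\mathsf H]_\delta-\mathsf H|\le C\delta$ for every offset, (ii) follows.

For Section 4, write each control sum $\sum(K_i-1)\varphi_i$ as $\sum K_i\varphi_i-\sum\varphi_i$. The same linearization gives the stated $g$ and $h$. ∎

*Proof of Theorem 3.* It suffices to treat deterministic $\theta_n$, by the same reduction to finitely many grid points. The errors $\hat g_i-g_i$ and $\hat h_i-h_i$ are bounded by $o_p(1)(1+|Y_i|)$, uniformly in $i$. They are negligible by (A1).

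Given scores and treatments, the squared subclass totals are independent. By (A1) and Hölder's inequality, their moments of order $3/2$ sum to $O_p(n)$. So $\hat V_{\rm cl}$ is within $o_p(1)$ of $n^{-1}$ times the sum of their conditional means.

The conditional variances of the totals contribute $V_{\rm res}$. After the continuous approximation above, the conditional mean of a total is $a_sA_1(D_s)+b_sA_0(D_s)$. By Theorem 1(ii),

$$\hat V_{\rm cl}\to_pV_{\rm res}+E\sum\nu_{ab}(aA_1+bA_0)^2.$$

The normal equations give $EA_Z(D)=0$. Hence $\operatorname{Var}\{A_Z(D)\}=E\sum\nu_{ab}(aA_1^2+bA_0^2)$, which proves (3).

If $B=1$, then $h=0$. Under prospective sampling with $e(X)$ a function of $D$, $h$ is a function of $X$ and $X\perp Z\mid D$. In both cases $A_0=A_1$. Finally, $m_k>2$ because every subclass has at least two members and larger subclasses have positive frequency. ∎

*Proof of Proposition 2.* By (1), the population normal equations are $E_\Omega\{\lambda_zB(\mu_z-B^\top\gamma_z)\}=0$. This gives (i) and the formula for $B=1$.

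If $e(X)$ is a function of $D$, then $\lambda_z=E(W\mid D,Z=z)/E(W\mid D)$. In case (ii), this equals one, and the intercept equation gives $E_\Omega B^\top\gamma_z=E_\Omega\mu_z$. Under prospective sampling, $p_1(D)=e(X)$, so $\lambda_z=1$ automatically.

In case (iii), for any integrable $\varphi(X)$,

$$E\{\mathbf 1\{Z=z\}W^\circ\varphi(X)/p_z(D)\}=E\{W^\circ\varphi(X)\}=(EW^\circ)\,E_\Omega\varphi(X).$$

The intercept equation again gives the result. ∎
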